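# A sharp stability threshold for the radiation damping feedback on a continuum of spins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ensemble of non-interacting half-spins whose Larmor frequencies fill a bounded interval, under the feedback of Chittaro and Gauthier: the transverse field equals the transverse magnetization, integrated against a weight $\rho$. For finitely many spins with distinct frequencies, this feedback brings an open dense set of states to the "down" position. For a continuum, we ask whether it brings there any state other than the target itself.

For piecewise Hölder weights, the answer is positive if and only if $\operatorname{ess\,sup}\rho>1/\pi$. The same condition characterizes the instability in $L^2$ of the "up" position. Linearization does not predict this threshold: there are smooth weights, with arbitrarily large maximum, for which the "up" position satisfies the Nyquist stability criterion. For every Lipschitz weight that satisfies this criterion and exceeds the threshold, the "up" position is stable under perturbations small in $H^s$ if $s>1/2$, and unstable if $s<1/2$. The instability is carried by asymptotically self-similar trajectories, whose amplitude and chirp solve an explicit equation.

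## 1. Introduction

In ensemble control, a single input acts on a family of systems that differ by the value of a parameter. The basic example comes from NMR, where half-spins with different Larmor frequencies are driven by a common radio-frequency field. Its controllability was studied in [15, 2]. Feedback stabilization is less well understood. For an interval of frequencies, [3] achieves local stabilization by means of impulses and of a feedback depending on the whole profile. Recent results on linear ensembles can be found in [6, 19].

Chittaro and Gauthier [7] considered a much simpler law, which feeds back only the bulk transverse magnetization. It has the same form as the radiation damping effect [5, 1]. For finitely many distinct frequencies, they proved that every equilibrium is hyperbolic, that only the "down" state is stable, and that its basin of attraction is open and dense. They obtained a weaker form of convergence for countable ensembles, and did not treat an interval of frequencies.

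Here we apply the same law to an interval, with a weight $\rho$ that incorporates the gain. Dephasing now competes with damping, and the basin of the "down" state is nowhere dense (Corollary 1). We ask whether this basin contains anything besides the target. After reversing time, this amounts to asking whether a trajectory can emanate from the inverted state. In physical terms, we are looking for the maser threshold.

One would expect the linearized system to decide the matter. For a symmetric line with one peak, it gives the threshold $\max\rho=1/\pi$. For an asymmetric line, it gives in general a higher one, because the other spins detune those at the peak.

We prove that in the nonlinear system this detuning has no effect on the threshold. If $\rho$ is locally Hölder continuous outside a closed null set, then the basin is trivial, and the "up" state is stable in $L^2$, exactly when $\rho\le1/\pi$ almost everywhere (Theorem 3). Above this value we construct trajectories along which the field behaves like $c\,e^{i\omega_0t}t^{-1+i\kappa}$, with a chirp $\kappa$ that compensates the detuning (Theorem 2). For Lipschitz weights lying between the two thresholds, the linear prediction holds for perturbations small in $H^s$ with $s>1/2$, and fails for $s<1/2$ (Theorem 4).

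The closest results that we know concern other mean-field models.

- For the Kuramoto model, a Nyquist–Penrose condition implies nonlinear damping of regular perturbations [8, 10]. The stability half of Theorem 4 adapts the Volterra equation argument of these papers. Dietert [8] also gives a sufficient condition for global stability, in general stronger than the linear one.
- For the Vlasov–Poisson system, Lin and Zeng [16] found a critical Sobolev exponent, below which travelling waves and unstable equilibria accumulate at any homogeneous equilibrium. This does not make the equilibrium itself unstable, whereas here we obtain an orbit that leaves it.
- Spontaneous frequency chirping is known in plasma physics, from formal and numerical work [4].

Section 2 sets up the problem. Sections 3 and 4 treat the weights below and above the threshold. Section 5 compares the results with the linearized system and gives examples.

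## 2. Statement of the problem

Let $\mathcal E$ be a compact interval, let $\rho\geq0$ be a nonzero integrable function vanishing outside $\mathcal E$, and put $d\mu=\rho\,d\omega$. The state space $\mathbf S$ is the set of measurable maps $\omega\mapsto X_\omega=(x_\omega,y_\omega,z_\omega)\in S^2$, with the distance of $L^2(\mu)$. We write $\mathbf n=(0,0,1)$. In the complex notation $\xi=x+iy$, $U=u_2+iu_1$, the Bloch equation of [7] reads

$$\dot\xi_\omega=i\omega\xi_\omega+Uz_\omega,\qquad \dot z_\omega=-\operatorname{Re}(\overline U\xi_\omega),\tag{1}$$

and the feedback is

$$U=\int\xi_\omega\,d\mu(\omega).\tag{2}$$

The closed loop is a continuous polynomial vector field on $L^2(\mu;\mathbb R^3)$ that preserves each $|X_\omega|$. It therefore defines a global flow on $\mathbf S$, along which

$$V(X)=\int z_\omega\,d\mu\qquad\text{satisfies}\qquad \dot V=-|U|^2.\tag{3}$$

The set $\mathcal I$ of equilibria consists of the states $Q_\omega=\varsigma(\omega)\mathbf n$, with $\varsigma$ measurable and equal to $\pm1$. It contains the uniform states $X^\pm=\pm\mathbf n$. The *basin* of an equilibrium is the set of states whose trajectories converge to it as $t\to+\infty$. We call it *trivial* if it is a single point.

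**(P)** *Find the weights $\rho$ for which the basin of $X^-$ is nontrivial, and those for which $X^+$ is Lyapunov stable.*

We shall treat other equilibria at the same time. To $Q\in\mathcal I$ we associate the signed weight and the characteristic function

$$f=\varsigma\rho,\qquad \Delta(\lambda)=1-\int\frac{f(\omega)}{\lambda-i\omega}\,d\omega\quad(\operatorname{Re}\lambda>0).$$

As in [7], the zeros of $\Delta$ are the unstable eigenvalues of the linearization at $Q$.

The two parts of (P) are linked by the *time reversal* $(\xi,z)(t)\mapsto(\bar\xi,-z)(-t)$, which maps solutions of (1)–(2) to solutions and exchanges $Q$ and $-Q$. In particular,

$$Q\text{ is Lyapunov stable}\ \Longrightarrow\ \text{the basin of }-Q\text{ is trivial}.\tag{4}$$

## 3. Subcritical case

For a continuous control $U$, let $R_\omega(t)\in SO(3)$ be the propagator of (1) from time $0$. We also use the spinor equation

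$$\dot a=\tfrac12\overline U b,\qquad \dot b=i\omega b-\tfrac12Ua.\tag{5}$$

For real $\omega$, it preserves $|a|^2+|b|^2$, and $(\xi,z)=(2b\bar a,|b|^2-|a|^2)$ solves (1). In this section we take $(a,b)(0)=(1,0)$, so that

$$\mathbf n\cdot R_\omega\mathbf n=1-2|b|^2,\qquad |R_\omega\mathbf n-\mathbf n|=2|b|.\tag{6}$$

The following inequality is a known consequence of the Zakharov–Shabat trace formula; see [9] for its use in pulse design. We include the short proof.

**Lemma 1.** *For every $T>0$,*
$$-\int_{\mathbb R}\log\big(1-|b(T,\omega)|^2\big)\,d\omega\le\frac\pi2\int_0^T|U|^2dt.$$

**Proof.** For $\operatorname{Im}\omega\ge0$, the quantity $|a|^2+|b|^2$ is nonincreasing. The entire function $a(T,\cdot)$ is thus bounded by $1$ in the upper half-plane, and

$$-\frac1\pi\int_{\mathbb R}\frac{y^2}{\omega^2+y^2}\log|a(T,\omega)|\,d\omega\le-y\log|a(T,iy)|\qquad(y>0).$$

At $\omega=iy$ we have $b(t)=-\frac12\int_0^te^{-y(t-s)}U(s)a(s)\,ds$. As $y\to\infty$, it follows that $a\to1$ uniformly and that $yb(t)\to-U(t)/2$ boundedly on $(0,T]$. Hence $y(1-a(T,iy))\to\frac14\int_0^T|U|^2dt$. We conclude by monotone convergence. $\square$

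**Theorem 1.** *Let $Q\in\mathcal I$ satisfy $f\le1/\pi$ almost everywhere. Then $Q$ is Lyapunov stable, and the basin of $-Q$ is trivial.*

**Proof.** Let $\delta=\|X(0)-Q\|_{L^1(\mu)}$ and $b=b(T,\cdot)$. The rotations preserve distances, so $\|X(T)-R(T)Q\|_{L^1(\mu)}=\delta$. By Lemma 1, (3) and (6),

$$\frac2\pi\int_{\mathbb R}\Big(|b|^2+\frac{|b|^4}2\Big)d\omega\le\int_0^T|U|^2dt\le V(Q)-V(R(T)Q)+2\delta=2\int f|b|^2d\omega+2\delta .$$

Therefore $\int|b|^4d\omega\le2\pi\delta$ for every $T$. Since $|b|\le1$ and $\rho$ is integrable, $\|b\|_{L^2(\mu)}$ tends to $0$ with $\delta$, uniformly in $T$. Stability follows from

$$\|X(T)-Q\|_{L^2(\mu)}\le\|X(0)-Q\|_{L^2(\mu)}+2\|b\|_{L^2(\mu)},$$

and the last assertion from (4). $\square$

**Corollary 1.** *For every integrable weight, the basin of $X^-$ is nowhere dense.*

**Proof.** Suppose that $X(t)\to X^-$. Since $|R_\omega(t)\mathbf n+X_\omega(t)|$ is constant, (6) gives $|b(t,\omega)|^2\to(1+z_\omega(0))/2$ for $\mu$-almost every $\omega$, along a sequence of times. By Lemma 1, (3) and Fatou's lemma,

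$$\int_{\{\rho>0\}}\log\frac2{1-z_\omega(0)}\,d\omega\le\pi\mu(\mathcal E).$$

The states satisfying this inequality form a closed set, again by Fatou's lemma. This set has empty interior, because the integral becomes infinite when $X_\omega$ is replaced by $\mathbf n$ on a set of arbitrarily small positive $\mu$-measure. $\square$

## 4. Supercritical case

We now build a trajectory converging to $-Q$ whose energy concentrates at one frequency $\omega_0$. The following hypotheses are in force up to Theorem 2.

**(A)** *$f$ is Hölder continuous near $\omega_0$, $f(\omega_0)>1/\pi$, and $\Delta(\sigma+i\omega_0)\ne0$ for all $\sigma>0$.*

We set

$$f_0=f(\omega_0),\qquad h=\mathrm{p.v.}\!\int\frac{f(\omega)}{\omega-\omega_0}\,d\omega .$$

Multiplying $\xi$ and $U$ by $e^{-i\omega_0t}$, we may assume in the proofs that $\omega_0=0$. We may also assume that the Hölder exponent $\alpha$ is at most $1/4$.

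### 4.1. Self-similar solutions

For $p,q>0$, put

$$c=2\sqrt{pq},\qquad\kappa=q-p,\qquad U_*(t)=c\,t^{-1+i\kappa},$$

$$\Psi(p,q)=\frac{1/p+1/q+2i\big(\ell(p)-\ell(q)\big)}{\coth\pi p+\coth\pi q},\qquad\ell(p)=\operatorname{Re}\frac{\Gamma'(ip)}{\Gamma(ip)}.$$

In the variable $\log t$, equation (5) with $U=U_*$ is equivalent to Nikitin's exponential two-level model [17], which is solved by confluent hypergeometric functions. We need its response integrated over all frequencies.

**Lemma 2.** *For $U=U_*$ and $\omega\ne0$, equation (1) has a solution on $t>0$ that tends to $-\mathbf n$ as $t\to+\infty$. These solutions satisfy*
$$\lim_{L\to\infty}\int_{-L}^L\xi_\omega(t)\,d\omega=\Psi(p,q)\,U_*(t).$$

**Proof.** Let $\tau=\omega t$. The pair $(a,b)=(\psi_1(\tau),t^{i\kappa}\psi_2(\tau))$ solves (5) provided that

$$\tau\psi'=\mathcal A\psi,\qquad\mathcal A=\begin{pmatrix}0&c/2\\-c/2&i(\tau-\kappa)\end{pmatrix}.$$

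Eliminating $\psi_2$ gives $(\tau\partial_\tau-ip)(\tau\partial_\tau+iq)\psi_1=i\tau^2\psi_1'$. Put $Z=i\tau$ and $\Omega=p+q$. We take the solution $\psi_1=Z^{ip}\,\mathsf T(ip,1+i\Omega,Z)$, where $\mathsf T$ is Tricomi's confluent hypergeometric function and all branches are principal.

By [18, 13.7.3], $\psi=(1,0)+O(1/\tau)$ as $\tau\to\pm\infty$. By [18, 13.2.42],

$$\psi=d_1Z^{ip}\chi_1+d_2Z^{-iq}\chi_2+o(1)\qquad(\tau\to0),$$

where

$$\chi_1=\frac{(\sqrt q,\,i\sqrt p)}{\sqrt\Omega},\quad\chi_2=\frac{(\sqrt p,\,-i\sqrt q)}{\sqrt\Omega},\quad d_1=\sqrt{\frac\Omega q}\,\frac{\Gamma(-i\Omega)}{\Gamma(-iq)},\quad d_2=\sqrt{\frac\Omega p}\,\frac{\Gamma(i\Omega)}{\Gamma(ip)}.$$

Both expansions are uniform for nearby complex values of $p,q$, so they may be differentiated in these parameters. The vectors $\chi_1,\chi_2$ are orthonormal. From $|\Gamma(ir)|^2=\pi/(r\sinh\pi r)$ we obtain, for $\pm\tau>0$,

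$$|d_1Z^{ip}|^2=P^\pm:=e^{\mp\pi p}\,\frac{\sinh\pi q}{\sinh\pi\Omega},\qquad|d_2Z^{-iq}|^2=1-P^\pm .$$

Write $x+iy=2\psi_2\bar\psi_1$ and $z=|\psi_2|^2-|\psi_1|^2$. Then $\xi_\omega(t)=t^{i\kappa}(x+iy)(\omega t)$, and

$$\tau x'=-(\tau-\kappa)y+cz,\qquad\tau y'=(\tau-\kappa)x,\qquad\tau z'=-cx.$$

Consider the derivation $\partial=\kappa\partial_c-c\partial_\kappa=\frac c2(\partial_p-\partial_q)$, for which $\partial\Omega=0$. Since $\mathcal A$ is skew-Hermitian,

$$\tau(\psi^*\partial\psi)'=\psi^*(\partial\mathcal A)\psi=\tfrac i2(\kappa y+cz+c).$$

Hence $x=F_1'$ and $y=F_2'$, with

$$F_1=\frac{cy-\kappa z}c,\qquad F_2=2\operatorname{Im}(\psi^*\partial\psi)-x-c\log|\tau|.$$

At infinity, $F_j(L)-F_j(-L)\to0$. Near zero we use $\chi_j^*\partial\chi_j=0$, $\partial\arg d_1=-\frac c2\ell(q)$ and $\partial\arg d_2=-\frac c2\ell(p)$. Up to $o(1)$ and to constant multiples of $\varepsilon^{i\Omega}$ and $\varepsilon^{-i\Omega}$, this gives

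$$F_1(\pm\varepsilon)=\frac\Omega c(2P^\pm-1),\qquad F_2(\pm\varepsilon)=-c\big(P^\pm\ell(q)+(1-P^\pm)\ell(p)\big).$$

As $x$ and $y$ are bounded, the $F_j$ have one-sided limits at $0$, so the oscillating terms vanish. Therefore

$$\lim_{L\to\infty}\int_{-L}^L(x+iy)\,d\tau=(P^--P^+)\Big(\frac{2\Omega}c+ic\big(\ell(p)-\ell(q)\big)\Big).$$

Since $P^--P^+=2/(\coth\pi p+\coth\pi q)$, the right-hand side equals $c\Psi(p,q)$. $\square$

The next lemma explains why the detuning $h$ does not affect the threshold.

**Lemma 3.** *For every $f_0>1/\pi$ and every $h\in\mathbb R$, there exist $p,q>0$ such that*
$$f_0\,\Psi(p,q)=1+ih.\tag{7}$$

**Proof.** The real part of (7) reads $\varphi(p)+\varphi(q)=0$, with $\varphi(p)=\coth\pi p-f_0/p$. Since $f_0>1/\pi$, we have $\varphi(0^+)=-\infty$ and

$$\varphi'(p)=\frac{f_0}{p^2}-\frac{\pi}{\sinh^2\pi p}>0.$$

Thus $\varphi$ is a bijection from $(0,\infty)$ onto $(-\infty,1)$, and the real part of (7) holds on the curve $p=\varphi^{-1}(r)$, $q=\varphi^{-1}(-r)$, $|r|<1$.

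As $r\to1$, $q$ has a finite positive limit, while $p\to\infty$ and $\ell(p)\sim\log p$. So $\operatorname{Im}\Psi\to+\infty$. By symmetry, $\operatorname{Im}\Psi\to-\infty$ as $r\to-1$, and we conclude by continuity. $\square$

From now on $(p,q)$ is a fixed solution of (7). Constants may depend on it and on $f$.

### 4.2. Existence of solutions for nearby controls

Let $\mathcal L\phi(t)=\int_0^\infty e^{-t\sigma}\phi(\sigma)\,d\sigma$. Then $U_*=\mathcal L\phi_*$, where $\phi_*(\sigma)=c\,\sigma^{-i\kappa}/\Gamma(1-i\kappa)$. We look for the closed-loop control in the form

$$U=\mathcal L\phi,\qquad\phi=\phi_*+v.$$

For $\beta>0$, let $\mathcal Y_\beta$ be the space of complex functions on $(0,\infty)$ with finite norm

$$\|v\|_\beta^2=\int_0^\infty|v|^2W_\beta^2\,\frac{d\sigma}\sigma,\qquad W_\beta(\sigma)=\begin{cases}\sigma^{-\beta},&\sigma\le1,\\ \sigma^{5/4}e^{1-\sigma},&\sigma\ge1.\end{cases}$$

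This space embeds in $\mathcal H=L^2(e^{-2\sigma}d\sigma)$. By the Cauchy–Schwarz inequality, it also embeds in the convolution algebras $A_T=L^1(e^{-T\sigma}d\sigma)$, with

$$\|v\|_{A_T}\le C\,T^{-1-\beta}\|v\|_\beta\qquad(T\ge1).\tag{8}$$

We fix $\gamma=\alpha/2$. We call a linear operator *causal* if it preserves the property of vanishing on $(0,L)$, for every $L$.

**Lemma 4.** *Let $\|v\|_\gamma<1$ and $\omega\in\mathbb R\setminus\{0\}$. Then (1) has exactly one solution $J_\omega=(\xi_\omega,-1+\zeta_\omega)$ on $t>1$ that tends to $-\mathbf n$. Moreover:*

1. *$|J_\omega(t)+\mathbf n|+|\omega\,\partial_\omega J_\omega(t)|\le C/(1+|\omega|t)$.*
2. *$\zeta_\omega U=\mathcal Lg_\omega(v)$, where $g_\omega$ is a smooth map (over $\mathbb R$) with values in $\mathcal H$. On $\|v\|_\gamma\le1/2$, this map and its first two derivatives are bounded by $C(1+|\omega|)^{-2}$.*
3. *$Dg_\omega(0)$ is causal, and it is compact from $L^2(1,2)$ to $L^2(0,L)$ for every $L$.*

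**Proof.** Uniqueness holds because (1) preserves distances.

For existence we complexify. We replace $\overline U$ by $U^\sharp=\mathcal L\phi^\sharp$, where $\phi^\sharp=\overline{\phi_*}+v^\sharp$ and $v^\sharp$ is an independent variable with $\|v^\sharp\|_\gamma<1$. We also allow complex $\omega$ with $|\operatorname{Im}\omega|<|\operatorname{Re}\omega|$. System (1) becomes

$$\dot\xi=i\omega\xi+Uz,\qquad\dot\xi^\sharp=-i\omega\xi^\sharp+U^\sharp z,\qquad\dot z=-\tfrac12(U^\sharp\xi+U\xi^\sharp).\tag{9}$$

By (8), there is $M$ such that $\phi$ and $\phi^\sharp$ have norm at most $M/T$ in $A_T$, for all $T\ge1$. Also, $|\sigma\pm i\omega|\ge|\omega|/2$. For $T\ge T_\omega:=\max(1,4M/|\omega|)$, the equations

$$w=\frac{\phi+\phi^\sharp*w*w}{2(\sigma+i\omega)},\qquad w^\sharp=\frac{\phi^\sharp+\phi*w^\sharp*w^\sharp}{2(\sigma-i\omega)}\tag{10}$$

are therefore solved by contraction in the ball of radius $1/2$ of $A_T$. The solutions are the limits of the iterates starting from zero, so they do not depend on $T$. They are holomorphic in $(\omega,v,v^\sharp)$ and have norm at most $2M/(|\omega|T)$.

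The function $\eta=\mathcal Lw$ solves the Riccati equation $\dot\eta=i\omega\eta-\frac12(U+U^\sharp\eta^2)$, and $\eta^\sharp=\mathcal Lw^\sharp$ solves the symmetric one. Differentiation shows that

$$\xi=\frac{2\eta}{1+\eta\eta^\sharp},\qquad\xi^\sharp=\frac{2\eta^\sharp}{1+\eta\eta^\sharp},\qquad\zeta=1+z=\frac{2\eta\eta^\sharp}{1+\eta\eta^\sharp}$$

solve (9) for $\operatorname{Re}t>T_\omega$. Since (9) is linear, this solution extends holomorphically to $\operatorname{Re}t>1$. We claim that on this half-plane

$$|\xi|+|\xi^\sharp|\le\frac C{1+|\omega|\operatorname{Re}t},\qquad|\zeta|\le\frac C{(1+|\omega|\operatorname{Re}t)^2}.\tag{11}$$

This is clear for $\operatorname{Re}t>T_\omega$. In the remaining strip, if there is one, $|\omega|\operatorname{Re}t\le4M$, so a uniform bound suffices.

For $\omega=0$ and $v=v^\sharp=0$, system (9) has, in Cartesian coordinates, a fundamental matrix $t^{B_1}t^{B_2}$ with $B_1,B_2$ real and skew-symmetric. Indeed, it becomes autonomous in $\log t$ once the phase $t^{i\kappa}$ is removed. This matrix and its inverse are bounded on $\operatorname{Re}t>0$. In the general case, the coefficients of (9) differ from those of this system by $O(|\omega|+(\operatorname{Re}t)^{-1-\gamma})$. The integral of this difference along a horizontal segment of the strip is uniformly bounded. Variation of constants and Gronwall's inequality then prove (11).

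Item 1 follows from (11) and from Cauchy's estimate on the disc of centre $\omega$ and radius $|\omega|/2$.

By the Paley–Wiener theorem, $\mathcal L$ identifies $\mathcal H$ with the Hardy space $H^2(\operatorname{Re}t>1)$. By (11), $\zeta U$ has norm at most $C(1+|\omega|)^{-2}$ in that space. Being bounded and pointwise holomorphic in $(\omega,v,v^\sharp)$, it is holomorphic as an $H^2$-valued map. Cauchy's estimates and restriction to $v^\sharp=\bar v$ give item 2.

Finally, $g_\omega=\tilde\zeta*\phi$, where $\tilde\zeta=-2\sum_{j\ge1}(-w*w^\sharp)^{*j}\in A_{T_\omega}$. By the iteration (10), the restriction of $g_\omega$ to $(0,L)$ depends only on that of $v$. This proves causality. Moreover,

$$Dg_\omega(0)v=\tilde\zeta|_{v=0}*v+\big(D\tilde\zeta(0)v\big)*\phi_*.$$

On a bounded interval, convolution with an $L^1$ function is compact on $L^2$, and convolution with an $L^2$ function is compact from $L^1$ to $L^2$, by the Kolmogorov–Riesz criterion. This proves item 3. $\square$

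We now express the feedback in terms of $v$. For a function $F$ with $\langle F\rangle:=\int|F|(1+|\omega|)^{-2}d\omega<\infty$, define

$$N_F(v)(\sigma)=-\int\frac{g_\omega(v)(\sigma)}{\sigma+i\omega}\,F(\omega)\,d\omega.$$

We measure it with the seminorm

$$[u]^2=\int_{1/2}^\infty|u|^2\sigma^{3/2}e^{-2\sigma}d\sigma .$$

By Lemma 4 and $|\sigma+i\omega|\ge\sigma$, the map $\sigma N_F$ and its first two derivatives are bounded in $\mathcal H$ by $C\langle F\rangle$. In particular, in the sense of operator norms,

$$[\sigma^{1/4}D^jN_F(v)]\le C\langle F\rangle\qquad(j=0,1,2,\ \ \|v\|_\gamma\le1/2).\tag{12}$$

We have $\xi_\omega=\mathcal L\big((\phi-g_\omega)/(\sigma+i\omega)\big)$, since both sides solve $\dot\xi=i\omega\xi-U+\zeta_\omega U$ and tend to zero. If $F$ is integrable and bounded near $0$, it follows that for $t>1$

$$\int\xi_\omega F\,d\omega=\mathcal L\big(m_F\phi+N_F(v)\big),\qquad m_F(\sigma)=\int\frac{F(\omega)}{\sigma+i\omega}\,d\omega.\tag{13}$$

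Fubini's theorem applies because $1/(\sigma+i\omega)$ has norm $C|\omega|^{-1/2}$ in $L^2(d\sigma)$.

Take $v=0$ and $F=\mathbf 1_{[-L,L]}$ in (13), so that $m_F=2\arctan(L/\sigma)$. Letting $L\to\infty$ and using Lemma 2, we find $N_1(0)=(\Psi-\pi)\phi_*$. For the constant function $f_0$, equation (7) thus gives

$$N_{f_0}(0)=(1-m_0)\,\phi_*,\qquad m_0:=\pi f_0-ih\neq1.\tag{14}$$

The dilations $(S_rv)(\sigma)=r^{i\kappa}v(r\sigma)$ fix $\phi_*$, and they are bounded on $\mathcal Y_\gamma$ for $r\le1$. Replacing $v$ by $S_rv$ replaces $U(t)$ by $r^{i\kappa-1}U(t/r)$, and $\zeta_\omega(t)$ by $\zeta_{r\omega}(t/r)$. Hence $g_\omega(S_rv)=S_rg_{r\omega}(v)$ and, for small $v$,

$$S_rN_F(v)=N_{F(r\,\cdot)}(S_rv)\qquad(0<r\le1).\tag{15}$$

We shall use (15) to transfer estimates from the scale $\sigma\approx1$ to all smaller scales. For $\beta>\gamma$,

$$\|u\|_\beta^2\le C\sum_{n\ge0}4^{n\beta}[S_{2^{-n}}u]^2,\qquad\sum_{n\ge0}4^{n\beta}\|S_{2^{-n}}u\|_\gamma^2\le C\|u\|_\beta^2.\tag{16}$$

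The first inequality follows by cutting $(0,1)$ into dyadic intervals. The second follows from $\sum_{n\geq 0}4^{n\beta}W_\gamma(2^n\sigma)^2\le CW_\beta(\sigma)^2$.

### 4.3. Linearized equation

Let $K=(1-m_0)^{-1}DN_{f_0}(0)$. This real-linear operator is causal and, by (15), commutes with the dilations. It need not be small.

**Lemma 5.** *There exists $\beta\in(\gamma,\alpha)$ such that $I-K$ has a bounded right inverse on $\mathcal Y_\beta$.*

**Proof.** By (12) and (16), for every $\beta>\gamma$,

$$\|(1+\sigma)^{1/4}Kv\|_\beta\le C\|v\|_\beta.\tag{17}$$

We first work in the homogeneous space $\mathcal X_\beta=L^2(\sigma^{-2\beta}d\sigma/\sigma)$, which embeds in $\mathcal Y_\beta$. By (17), the restriction of $Kv$ to $(0,1)$ has $\mathcal X_\beta$-norm at most $C\|v\|_{\mathcal X_\beta}$. Applying this to $S_rv$ and letting $r\to\infty$, we see that $K$ is bounded on $\mathcal X_\beta$.

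Write $v(\sigma)=\sigma^{-i\kappa}u(\log\sigma)$, regard $u$ as $\mathbb R^2$-valued, and complexify. Then $K$ becomes a bounded, causal, translation-invariant operator on $L^2(\mathbb R,e^{-2\beta s}ds;\mathbb C^2)$. By the Fourès–Segal theorem [11], such an operator acts on Laplace transforms as multiplication by a matrix function $\widehat K$, bounded and holomorphic in $\operatorname{Re}\lambda>\beta$. Testing on compactly supported inputs shows that $\widehat K$ does not depend on $\beta>\gamma$.

We claim that $\widehat K(\beta+i\theta)\to0$ as $|\theta|\to\infty$. Fix $\mathbf a\in\mathbb C^2$, and let $u_\theta(s)=e^{i\theta s}\mathbf 1_{(0,\log2)}(s)\,\mathbf a$, which tends weakly to zero. By items 2 and 3 of Lemma 4 and dominated convergence in $\omega$, $Ku_\theta\to0$ in $L^2_{\rm loc}$. The functions $Ku_\theta$ vanish for $s<0$, and they are bounded in the space with any exponent $\beta'\in(\gamma,\beta)$. Hence they tend to zero in the space with exponent $\beta$.

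The Laplace transform of $\mathbf 1_{(0,\log 2)}$ does not vanish on $\operatorname{Re}\lambda=\beta$. Plancherel's theorem therefore gives

$$\int_{-1}^1|\widehat K(\beta+i\theta+i\theta')\mathbf a|^2d\theta'\to0.$$

By Cauchy's estimate, $\widehat K$ is uniformly Lipschitz on this line, and the claim follows.

In particular, $\det(I-\widehat K)$ is not identically zero, so it has at most countably many zeros. Choose $\beta\in(\gamma,\alpha)$ different from their real parts. Then $(I-\widehat K)^{-1}$ is bounded on $\operatorname{Re}\lambda=\beta$, and $I-K$ is invertible on $\mathcal X_\beta$.

We return to $\mathcal Y_\beta$. By causality and (17), for $L$ large, $K$ has norm at most $1/2$ on the invariant subspace of functions vanishing on $(0,L)$. Given $u\in\mathcal Y_\beta$, we solve $(I-K)v_1=u\mathbf 1_{(L,\infty)}$ in this subspace by a Neumann series, and $(I-K)v_2=u\mathbf 1_{(0,L]}$ in $\mathcal X_\beta$. The map $u\mapsto v_1+v_2$ is the required right inverse. $\square$

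### 4.4. Convergence to the equilibrium

We can now close the loop.

**Theorem 2.** *Let $Q\in\mathcal I$ and $\omega_0$ satisfy (A), and let $(p,q)$ solve (7). Then (1)–(2) has a nonconstant solution $X_\omega=\varsigma(\omega)J_\omega$ that converges to $-Q$. For some $\beta>0$ and all large $t$, it satisfies*

$$U(t)=c\,e^{i\omega_0t}\,t^{-1+i\kappa}+O(t^{-1-\beta}),\qquad|X_\omega(t)+Q_\omega|\le\frac C{1+|\omega-\omega_0|t},$$

$$\|J(t)+\mathbf n\|_{H^s(\mathbb R)}\le C_s\,t^{s-1/2}\qquad(0\le s<1/2).\tag{18}$$

**Proof.** Let $m=m_f$, so that $1-m(\sigma)=\overline{\Delta(\sigma)}$. The function $f-f_0\mathbf 1_{[-1,1]}$ is integrable and is $O(|\omega|^\alpha)$ at zero. Since

$$\Big|\frac1{\sigma+i\omega}-\frac1{i\omega}\Big|=\frac{\sigma}{|\omega|\,|\sigma+i\omega|},$$

we obtain $m(\sigma)=m_0+O(\sigma^\alpha)$ as $\sigma\to0$. Also $m(\infty)=0$, so by (A) the function $1-m$ is bounded away from zero. Writing $f_\varepsilon(\omega)=f(\varepsilon\omega)$, we thus have

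$$\Big|\frac1{1-m(\sigma)}-\frac1{1-m_0}\Big|\le C\sigma^\alpha\quad(\sigma>0),\qquad\langle f_\varepsilon-f_0\rangle\le C\varepsilon^\alpha\quad(0<\varepsilon\le1).\tag{19}$$

For the second bound, we use Hölder continuity where $\varepsilon\omega$ lies in a fixed neighbourhood of zero. The remaining frequencies contribute $O(\varepsilon)$.

We first solve the problem for the dilated weight $f_\varepsilon$. Since $m_{f_\varepsilon}(\sigma)=m(\varepsilon\sigma)$, formula (13) shows that $U=\int\xi_\omega f_\varepsilon\,d\omega$ holds for $t>1$ as soon as

$$(I-K)v=E_\varepsilon(v),\qquad E_\varepsilon(v):=\frac{N_{f_\varepsilon}(v)}{1-m(\varepsilon\sigma)}-\phi_*-Kv.\tag{20}$$

Define $E_0$ in the same way, with $f_0$ and $m_0$. By (14) and the definition of $K$, we have $E_0(0)=0$ and $DE_0(0)=0$. Since $\alpha\le1/4$, estimates (12) and (19) give $[E_\varepsilon(0)]\le C\varepsilon^\alpha$ and

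$$[E_\varepsilon(v)-E_\varepsilon(v')]\le C\big(\varepsilon^\alpha+\|v\|_\gamma+\|v'\|_\gamma\big)\|v-v'\|_\gamma .$$

By (15), $S_rE_\varepsilon(v)=E_{r\varepsilon}(S_rv)$. Take $\beta$ from Lemma 5, apply the last two bounds at every scale $r=2^{-n}$, and sum by means of (16). As $\beta<\alpha$, we obtain, for $v,v'$ small in $\mathcal Y_\beta$,

$$\|E_\varepsilon(0)\|_\beta\le C\varepsilon^\alpha,\qquad\|E_\varepsilon(v)-E_\varepsilon(v')\|_\beta\le C\big(\varepsilon^\alpha+\|v\|_\beta+\|v'\|_\beta\big)\|v-v'\|_\beta .$$

Let $G$ be the right inverse of Lemma 5. For small $\varepsilon$, the map $GE_\varepsilon$ is a contraction of a ball of radius $O(\varepsilon^\alpha)$ in $\mathcal Y_\beta$. Its fixed point solves (20).

Fix such an $\varepsilon$, and undo the dilation by replacing

$$U(t),\ \xi_\omega(t),\ \zeta_\omega(t)\qquad\text{with}\qquad\varepsilon^{1-i\kappa}U(\varepsilon t),\ \ \varepsilon^{-i\kappa}\xi_{\omega/\varepsilon}(\varepsilon t),\ \ \zeta_{\omega/\varepsilon}(\varepsilon t).$$

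The new family $J_\omega$ solves (1) for $t>1/\varepsilon$, with $U=\int\xi_\omega f\,d\omega$. Hence $X_\omega=\varsigma(\omega)J_\omega$ solves (1)–(2), and it extends to all times by the global flow. The asymptotic formula for $U$ follows from (8). The pointwise bound follows from Lemma 4, and it implies convergence in $L^2(\mu)$.

To prove (18), decompose $J(t)+\mathbf n$ by a smooth dyadic partition of unity in $\omega$. By item 1 of Lemma 4 and interpolation between $L^2$ and $H^1$, the piece supported in $|\omega|\approx2^j$ has $H^s$-norm at most

$$C\,\frac{2^{j/2}(1+2^{-js})}{1+2^jt}.$$

For $0\le s<1/2$, the sum over $j\in\mathbb Z$ is $O(t^{s-1/2})$. $\square$

This gives the answer to (P).

**Theorem 3.** *Let $Q\in\mathcal I$, and assume that $f=\varsigma\rho$ is locally Hölder continuous outside a closed set of measure zero. The following are equivalent:*

1. *$f\le1/\pi$ almost everywhere;*
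2. *$Q$ is Lyapunov stable in $\mathbf S$;*
3. *the basin of $-Q$ is trivial.*

*In particular, if $\rho$ has this regularity, the feedback drives some state other than $X^-$ to $X^-$ if and only if $\operatorname{ess\,sup}\rho>1/\pi$.*

**Proof.** Theorem 1 and (4) give $1\Rightarrow2\Rightarrow3$. If item 1 fails, then $f$ is Hölder continuous and larger than $1/\pi$ on some open interval. The holomorphic function $\Delta$ tends to $1$ at infinity, so it has at most countably many zeros. Hence (A) holds at all but countably many points of that interval, and Theorem 2 shows that item 3 fails. $\square$

**Remark 1.** In a finite ensemble, an equilibrium with even one spin up is unstable [7]. In a continuum, under the hypothesis of Theorem 3, an equilibrium is stable precisely when its "up" spins lie, up to a null set, in $\{\rho\le1/\pi\}$.

## 5. Comparison with the linearized system

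In this section $Q=X^+$, and $\rho$ is Lipschitz on $\mathbb R$. Then $k(t)=\int e^{i\omega t}\rho\,d\omega$ is integrable, and $\Delta=1-\mathcal Lk$ extends continuously to the imaginary axis. The Nyquist criterion is

**(N)** *$\Delta(\lambda)\ne0$ for $\operatorname{Re}\lambda\ge0$.*

Under (N), the Paley–Wiener theorem for Volterra equations [12, Chapter 2, Theorem 4.1] states that the solution of $U=k*U+F$ on $(0,\infty)$ is $U=F+k_1*F$, for a fixed $k_1\in L^1(0,\infty)$.

**Theorem 4.** *Let $\rho$ be Lipschitz on $\mathbb R$ and satisfy (N).*

1. *The linearized flow at $X^+$ is uniformly bounded on $L^2(\mu)$ for $t\ge0$. No nonzero solution of the linearized system at $X^-$ tends to zero.*
2. *Let $s>1/2$. If $\|X(0)-X^+\|_{H^s(\mathcal E)}$ is small enough, then*
$$\sup_{t\ge0}\|X(t)-X^+\|_{L^\infty}+\int_0^\infty|U|\,dt\le C\|X(0)-X^+\|_{H^s(\mathcal E)}.$$
3. *If $\max\rho>1/\pi$, there is a nonconstant trajectory that converges to $X^+$ as $t\to-\infty$, in $H^s(\mathcal E)$ for every $s<1/2$.*
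4. *Every nonconstant trajectory converging to $X^-$ has $\int_0^\infty|U|\,dt=\infty$. Thus the decay $|U|\sim c/t$ of Theorem 2 is the fastest possible power law.*

**Proof.** The linearization at $X^+$ is $\dot\xi_\omega=i\omega\xi_\omega+U$, with $U$ given by (2). Hence $U=k*U+F$, with $F(t)=\int e^{i\omega t}\xi_\omega(0)\,d\mu$. By Plancherel's theorem, $\|U\|_{L^2(0,\infty)}\le C\|\xi(0)\|_{L^2(\mu)}$. Since $\frac d{dt}\|\xi\|_{L^2(\mu)}^2=2|U|^2$, the flow is bounded. The second assertion of item 1 follows by time reversal.

For item 2, let $\mathbb A$ be the algebra of Fourier transforms of finite measures, with the total variation norm. It contains $H^s(\mathbb R)$ for $s>1/2$. Conjugation and multiplication by $e^{i\omega t}$ are isometries of $\mathbb A$.

Suppose that the initial state has an $\mathbb R^3$-valued extension to all frequencies with $\|\xi(0)\|_{\mathbb A}+\|z(0)-1\|_{\mathbb A}=\delta$, and let this extension evolve by (1). Put $\Theta(t)=\int_0^t|U|$. Iterating the integral form of (1) gives

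$$\|\xi(t)\|_{\mathbb A}+\|z(t)-1\|_{\mathbb A}\le(1+\delta)e^{\Theta(t)}-1.\tag{21}$$

We again have $U=k*U+F$, now with

$$F(t)=\int e^{i\omega t}\xi_\omega(0)\,d\mu+\int_0^tU(t')\int e^{i\omega(t-t')}\big(z_\omega(t')-1\big)\,d\mu\,dt'.$$

For $g\in\mathbb A$, the function $t\mapsto\int e^{i\omega t}g\,d\mu$ has $L^1$-norm at most $\|k\|_{L^1(\mathbb R)}\|g\|_{\mathbb A}$. Therefore

$$\Theta\le C\delta+C\,\Theta\,\big((1+\delta)e^\Theta-1\big).$$

Since $\Theta$ is continuous and $\Theta(0)=0$, for small $\delta$ this forces $\Theta\le2C\delta$ at all times. Together with (21), this proves item 2, even with the norm of $\mathbb A$ in place of that of $H^s$.

Item 3 is the time reversal of Theorem 2.

For item 4, suppose that $X(t)\to X^-$ and that $U$ is integrable. Iterating (1) from $t=+\infty$ produces a solution that tends to $-\mathbf n$ in $\mathbb A$. It coincides with $X$ almost everywhere for $\mu$, because (1) preserves distances. The reversed trajectory therefore tends to $X^+$ in $\mathbb A$ as $t\to-\infty$. By the estimate just proved, it is constant. $\square$

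It remains to check that (N) is compatible with $\max\rho>1/\pi$.

**Example 1 (asymmetric lines).** Let $\rho$ be Lipschitz on $\mathbb R$, with $\max\rho=1/\pi$, and suppose that $h\ne0$ at every maximum point. By Poisson's formula, $\operatorname{Re}\Delta>0$ in the open half-plane. On its boundary,

$$\Delta(i\omega_0)=1-\pi\rho(\omega_0)-ih\ne0.$$

So (N) holds. Since $\Delta\to1$ at infinity, (N) also holds for $(1+\varepsilon)\rho$ when $\varepsilon$ is small. For a triangular line with support $[-l_1,l_2]$ and peak at $0$, one finds $h=\pi^{-1}\log(l_2/l_1)$. Hence the linear and nonlinear thresholds differ for every asymmetric triangle.

**Example 2 (arbitrarily large gap).** Consider the unbounded weight $\rho(\omega)=\frac15(1/\omega-1)^{1/4}$ on $(0,1)$. Comparing jumps across the cut and limits at infinity gives

$$\Delta(\lambda)=1+iA\Big(1-(1-i/\lambda)^{1/4}\Big),\qquad A=\frac{\sqrt2\,\pi}5<0.9 .$$

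For $\operatorname{Re}\lambda>0$, the fourth root has argument in $(-\pi/4,0)$. It follows that

$$\operatorname{Re}\Delta-\operatorname{Im}\Delta\ge1-A>0.1.$$

This inequality is preserved by translating $\rho$ and by averaging, hence by mollification. We obtain smooth weights of fixed mass, supported in $[-1,2]$, that satisfy (N) with a uniform margin and have arbitrarily large maximum.

## 6. Conclusions

On an interval of frequencies, the feedback of [7] drives only a nowhere dense set of states to the "down" position. For piecewise Hölder weights, this set is nontrivial exactly when the weight exceeds $1/\pi$ on a set of positive measure. For radiation damping without relaxation, this means that the $L^2$ stability of an inverted sample depends only on the height of its line. The linear criterion, which also depends on the shape of the line, can overestimate the admissible height by an arbitrarily large factor.

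Some questions remain open. Theorem 1 holds for every integrable weight, but our proof of the converse uses Hölder continuity near a point where the weight exceeds $1/\pi$. Theorem 4 does not cover the exponent $s=1/2$. Finally, we do not know whether, under (N), every trajectory converging to $X^-$ is asymptotically a superposition of the chirps of Theorem 2. The scattering theory of equation (5), developed in [13, 14], may be useful for this last question.

## References

[1] M. P. Augustine, Transient properties of radiation damping, *Prog. Nucl. Magn. Reson. Spectrosc.* 40 (2002), 111–150.

[2] K. Beauchard, J.-M. Coron, P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, *Comm. Math. Phys.* 296 (2010), 525–557.

[3] K. Beauchard, P. S. Pereira da Silva, P. Rouchon, Stabilization for an ensemble of half-spin systems, *Automatica* 48 (2012), 68–76.

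[4] H. L. Berk, B. N. Breizman, N. V. Petviashvili, Spontaneous hole-clump pair creation in weakly unstable plasmas, *Phys. Lett. A* 234 (1997), 213–218.

[5] N. Bloembergen, R. V. Pound, Radiation damping in magnetic resonance experiments, *Phys. Rev.* 95 (1954), 8–12.

[6] J. M. Bosnich, X. Chen, Feedback diagonalization and stabilization for discrete linear ensemble systems, arXiv:2608.12813.

[7] F. C. Chittaro, J.-P. Gauthier, Asymptotic ensemble stabilizability of the Bloch equation, arXiv:1704.02822.

[8] H. Dietert, Stability and bifurcation for the Kuramoto model, *J. Math. Pures Appl.* 105 (2016), 451–489.

[9] C. L. Epstein, Minimum energy pulse synthesis via the inverse scattering transform, *J. Magn. Reson.* 167 (2004), 185–210.

[10] B. Fernandez, D. Gérard-Varet, G. Giacomin, Landau damping in the Kuramoto model, *Ann. Henri Poincaré* 17 (2016), 1793–1823.

[11] Y. Fourès, I. E. Segal, Causality and analyticity, *Trans. Amer. Math. Soc.* 78 (1955), 385–405.

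[12] G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

[13] L. D. Faddeev, L. A. Takhtajan, *Hamiltonian Methods in the Theory of Solitons*, Springer, 1987.

[14] V. E. Zakharov, A. B. Shabat, Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media, *Sov. Phys. JETP* 34 (1972), 62–69.

[15] J.-S. Li, N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009), 528–536.

[16] Z. Lin, C. Zeng, Small BGK waves and nonlinear Landau damping, *Comm. Math. Phys.* 306 (2011), 291–331.

[17] E. E. Nikitin, S. Ya. Umanskii, *Theory of Slow Atomic Collisions*, Springer, 1984.

[18] F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.

[19] M. Schönlein, F. Wirth, Ensemble feedback methods for families of linear systems, arXiv:2606.22192.
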